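\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\ee}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dr}{\mathcal{D}^{\mathrm{rel}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\RA}{\mathcal{R}}
\newcommand{\RAM}{[\partial \mathcal{R}]_-}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{On the Barrier Equation of the Robust Admissible Set under Smooth and Nonsmooth Disturbance Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
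\maketitle

\begin{abstract}
We study the \emph{robust admissible set} of a nonlinear system: the initial states from which one open-loop control satisfies the state constraints forever, against all disturbances with values in a given compact set. Ru{\ss}wurm, L\'evine and Streif stated that the trajectories running along its \emph{barrier} solve a min-max Hamiltonian system with a single adjoint, which ends normal to the active constraint. We prove that, for additive disturbances in a compact convex subset of $\R^n$, $n\ge2$, this \emph{barrier equation} holds for all systems and constraints if and only if that subset is smooth. The positive part extends to nonadditive disturbances with a smooth vectogram, and to generic linear systems with two or more disturbance inputs ranging over a smooth convex set. We assume $\mathcal C^1$ data, a growth bound and nonzero constraint gradients, but no convexity in the control. For $\mathcal C^2$ dynamics with full-rank ellipsoidal disturbances, one barrier point can replace the whole trajectory: from every barrier point visited at a positive time under an admissible control, there starts a solution of the barrier equation that either meets the constraints tangentially or never meets them. These results follow from an infinite-horizon averaged minimum principle, valid for every compact disturbance set at every admissible boundary point. A navigation example is solved in closed form.
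\end{abstract}

\section{Introduction}

A disturbed system can be operated safely without measurements if one control law satisfies the state constraints at all times, whichever disturbance occurs. The initial states where this is possible form the \emph{robust admissible set} $\RA$ of Ru{\ss}wurm, L\'evine and Streif \cite{RLS}. The part of its boundary where no constraint is active is the \emph{barrier}.

Their main result \cite[Theorem 1]{RLS} states that a trajectory running along the barrier carries a nonzero adjoint $\lambda$, normal to the barrier, with two properties. First, the min-max and the max-min of the Hamiltonian $\lambda^\top f$ vanish and are attained by the inputs of the trajectory. Second, $\lambda$ is the gradient of the active constraint at the point where the trajectory reaches it. We call the min-max form of these conditions the \emph{barrier equation}. It produces candidates for the barrier by backward integration of $2n$ differential equations.

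We show that this statement can fail under the hypotheses of \cite{RLS}, identify a property that makes it true, and strengthen its conclusion. The property concerns the disturbance, which must determine the adjoint up to a positive factor. We also give a principle that remains valid without this property.

\subsection{Introductory Example: Passing a Strait}

A boat advances at nominal speed $2$, steers sideways, and drifts in an unknown current:
\begin{equation}\label{eq:boat}
\dot x_1=2+d_1,\qquad \dot x_2=u+d_2,\qquad |u|\le1,\quad d_1^2+d_2^2\le1 .
\end{equation}
It has to stay between two banks,
\begin{equation}\label{eq:banks}
g(x)\triangleq x_2^2-x_1^2-1\le0 .
\end{equation}
Backward integration of the barrier equation from $(0,\pm1)$ gives two horizontal half-lines. They cannot form the barrier, since a boat starting far upstream accumulates more uncertainty than the strait is wide. In Section~\ref{Sec:Example} we compute $\RA$ and see which part of its barrier the equation describes.

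\subsection{Earlier Work on the Problem}

Barriers and their construction by characteristics go back to Isaacs \cite{Isaacs}. The barrier equation for admissible sets was introduced by De Don\'a and L\'evine \cite{DL} for undisturbed systems, and adapted in \cite{EAS} to uncontrolled ones. Quincampoix \cite{Quin} and Cardaliaguet \cite{Card} established the semi-permeability of nonsmooth barriers, for control systems and for games played with strategies respectively. Isaacs' construction has recently been used to design control barrier functions \cite{Hess}. The game-theoretic results rely on dynamic programming. This tool is not available for $\RA$, because all the states produced by the disturbance must share one future control.

For open-loop min-max problems on a finite horizon, the known necessary conditions involve a measure on the worst cases, each of which has its own adjoint. For measurable disturbances they are due to Warga \cite[Chapter X]{Warga}; see Palladino \cite{Pall} for nonsmooth data. For uncertain parameters, see Vinter \cite{Vinter} and the more recent papers \cite{Scag,GK}. Our Theorem~\ref{Th:Averaged} is of this type, and we borrow two ideas from Warga: the measure itself, and an independent reply of the disturbance to each value of a chattering control. We add the infinite horizon and the restriction of the measure to extremals that prolong a given past. This restriction is what leads to a single adjoint.

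Smooth disturbance sets were used by Lew, Bonalli and Pavone \cite{LBP} to describe convex hulls of reachable sets by a differential equation; see also \cite{KLR} for invariant sets. Those descriptions involve the maximizing input only. To our knowledge, the reduction to one adjoint for the minimizing control, and the characterization of the disturbance sets that allow it, are new.

\subsection{Contributions and Outline}

All results assume $\mathcal C^1$ data, a growth bound and nonzero constraint gradients.
\begin{itemize}
\item At every point of $\RA\cap\partial\RA$, an admissible control minimizes an averaged Hamiltonian, and the minimum is zero (Theorem~\ref{Th:Averaged}). The input sets are arbitrary compact sets.
\item The barrier equation holds along every barrier trajectory whose disturbance determines the adjoint (Theorem~\ref{Th:Barrier}). This covers all systems with a smooth disturbance vectogram, and generic linear systems with at least two disturbance inputs in a smooth convex set. The convexity, qualification and interior assumptions of \cite{RLS} are not needed. The max-min identity of \cite{RLS} follows under Isaacs' condition and can fail without it.
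\item If the vectogram is smooth and its support function has a locally Lipschitz gradient, no barrier trajectory has to be given. One visit of a barrier point at a positive time, or one scalar equation at an admissible barrier point with an outer normal, yields a solution of the barrier equation up to the first contact with the constraints, or for all times if there is no contact (Theorem~\ref{Th:Points}).
\item For additive disturbances in a compact convex set and $n\ge2$, smoothness of this set is necessary and sufficient for the barrier equation to hold for all systems (Theorem~\ref{Th:Sharp}). The counterexamples satisfy all the hypotheses of \cite[Theorem 1]{RLS}.
\end{itemize}

Section~\ref{Sec:Set} contains the definitions and Section~\ref{Sec:Boundary} the averaged principle. Section~\ref{Sec:Barrier} treats the barrier equation and ends with a partial converse. Section~\ref{Sec:Example} returns to the example. Standard facts on relaxed inputs are stated in the Appendix as (R1)--(R3).

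\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb S^{n-1}$ for the unit sphere, $\operatorname{co}$ for the convex hull and $Dg$ for the gradient as a row vector. A nonempty compact convex subset of a Euclidean space is \emph{smooth} if it has exactly one outer unit normal at each boundary point. Such a set has interior points. Solid ellipsoids are smooth, while boxes in dimension at least two are not.

\section{The Robust Admissible Set}\label{Sec:Set}

We consider the system and constraints
\begin{equation}\label{eq:sys}
\dot x=f(x,u,d),\qquad g_i(x)\le0,\quad i=1,\dots,p,
\end{equation}
with $x\in\R^n$. The sets $\U$ and $\D$ consist of the measurable functions on $[0,\infty)$ with values in nonempty compact sets $\UU\subset\R^m$ and $\DD\subset\R^w$. The solution starting from $\bar x$ at time $0$ is $x^{(\bar x,u,d)}$. We put
\[
\G\triangleq\{x\mid \max_i g_i(x)\le0\},\quad \G_-\triangleq\{x\mid\max_i g_i(x)<0\},\quad \G_0\triangleq\G\setminus\G_-,\quad \II(z)\triangleq\{i\mid g_i(z)=0\}.
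\]
The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $f$ and $\partial f/\partial x$ are continuous on $\R^n\times\UU\times\DD$, and $|x^\top f(x,u,d)|\le C(1+\|x\|^2)$.
\item[(A2)] Each $g_i$ is $\mathcal C^1$, and $Dg_i(z)\ne0$ for $z\in\G_0$ and $i\in\II(z)$.
\end{itemize}

\begin{definition}
A control $u\in\U$ is \emph{admissible} for $\bar x$ if $x^{(\bar x,u,d)}(t)\in\G$ for all $d\in\D$ and $t\ge0$. The \emph{robust admissible set} $\RA$ consists of the states that have an admissible control, and $\RAM\triangleq\partial\RA\cap\G_-$ is its \emph{barrier}. A \emph{barrier trajectory} on $(0,\bar t)$, $\bar t\le\infty$, is a curve $x^{(\bar x,\bar u,\bar d)}$, with $\bar u$ admissible for $\bar x$ and $\bar d\in\D$, that lies in $\RAM$ during this interval.
\end{definition}

\begin{remark}
Our results concern the boundary points that belong to $\RA$. These are all the boundary points if $f$ is affine in $u$ and $\UU$ is convex. Indeed, if $u_k$ is admissible for $x_k\to\bar x$, a subsequence of $u_k$ has a relaxed limit by (R1). Its barycenter is admissible for $\bar x$ by (R2), applied with each $d\in\D$ fixed.
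\end{remark}

We use the two Hamiltonians
\[
h(x,q,u)\triangleq\max_{d\in\DD}q^\top f(x,u,d),\qquad H(x,q)\triangleq\min_{u\in\UU}h(x,q,u).
\]
Let $\Dr\supset\D$ be the set of relaxed disturbances. An \emph{adjoint} along $x=x^{(\bar x,\bar u,\delta)}$, $\delta\in\Dr$, is a nonzero solution of
\begin{equation}\label{eq:adj}
\dot\lambda=-\Big(\frac{\partial f}{\partial x}(x,\bar u,\delta)\Big)^{\!\top}\lambda .
\end{equation}
It is \emph{supporting} on an interval if $\lambda^\top f(x,\bar u,\delta)=h(x,\lambda,\bar u)$ almost everywhere on that interval.

\begin{definition}
A curve $x=x^{(\bar x,\bar u,\bar d)}$ and an adjoint $\lambda$ along it solve the \emph{barrier equation} on $(t_0,\bar t)$ if
\begin{equation}\label{eq:B1}
\lambda^\top f(x,\bar u,\bar d)=h(x,\lambda,\bar u)=H(x,\lambda)=0\quad\text{a.e. on }(t_0,\bar t)
\end{equation}
and if, whenever $\bar t<\infty$ and $z=x(\bar t)\in\G_0$,
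\begin{equation}\label{eq:B2}
\lambda(\bar t)\in\R_{>0}\,Dg_i(z)^\top\quad\text{and}\quad\min_{u\in\UU}\max_{d\in\DD}Dg_i(z)f(z,u,d)=0\qquad\forall i\in\II(z).
\end{equation}
\end{definition}

The second condition in \eqref{eq:B2} is the ultimate tangentiality. It follows from the first one and \eqref{eq:B1} by continuity of $H$. Under \emph{Isaacs' condition} $H(x,q)=\max_d\min_u q^\top f(x,u,d)$, which holds if $f=f_1(x,u)+f_2(x,d)$, equations \eqref{eq:B1}--\eqref{eq:B2} are the saddle-point conditions of \cite[Theorem 1]{RLS}, up to the normalization of the gradients.

\section{The Boundary of the Robust Admissible Set}\label{Sec:Boundary}

In this section we fix $\bar x\in\RA$, a control $\bar u$ admissible for $\bar x$, a disturbance $\bar d\in\D$ and a time $t_1\ge0$. We set $y\triangleq x^{(\bar x,\bar u,\bar d)}(t_1)$.

\subsection{Worst-Case Extremals}

Let $S_t\subset\RA$ be the set of states for which the shifted control $\bar u(t+\cdot)$ is admissible.

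\begin{lemma}\label{Lem:S}
Let $\delta\in\Dr$ and $x=x^{(\bar x,\bar u,\delta)}$.
\begin{itemize}
\item[(i)] Each $S_t$ is closed. For $t\le t'$, the flow of $(\bar u,\delta)$ from $t$ to $t'$ maps $S_t$ into $S_{t'}$, and the interior of $S_t$ into that of $S_{t'}$. In particular $x(t)\in S_t$ for all $t$.
\item[(ii)] If $g_i(x(\theta))=0$, then $x(t)\in\partial S_t$ for $t\le\theta$, and the adjoint with $\lambda(\theta)=Dg_i(x(\theta))^\top$ is supporting on $[0,\theta]$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The set $S_t$ is an intersection of inverse images of $\G$ under flow maps, so it is closed. For $\delta\in\D$, the inclusion follows by concatenating disturbances. It extends to $\Dr$ by density and closedness, and to the interiors because the flow is a homeomorphism.

(ii) By (A2), $x(\theta)$ is not interior to $\G$, hence not to $S_\theta$. The first claim then follows from (i). Moreover $\delta$ maximizes $g_i(x(\theta))$ over the convex set $\Dr$. By (R3),
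\[
\int_0^\theta\lambda^\top\big(f(x,\bar u,d)-f(x,\bar u,\delta)\big)\dd t\le0\qquad\forall d\in\D .
\]
It remains to take for $d(t)$ a measurable maximizer of $\lambda^\top f(x,\bar u,\cdot)$.
\end{proof}

\begin{definition}
A \emph{worst-case extremal} is a triple $e=(\delta,q,\theta)\in\Dr\times\mathbb S^{n-1}\times[t_1,\infty]$ such that $x_e\triangleq x^{(\bar x,\bar u,\delta)}$ and the adjoint $\lambda_e$ with $\lambda_e(t_1)=q$ satisfy:
\begin{itemize}
\item[(E1)] $\delta=\bar d$ a.e. on $[0,t_1]$, and $\lambda_e$ is supporting on $[0,\theta)$;
\item[(E2)] if $\theta<\infty$, then $g_i(x_e(\theta))=0$ and $\lambda_e(\theta)\in\R_{>0}\,Dg_i(x_e(\theta))^\top$ for some $i$;
\item[(E3)] if $\theta=\infty$, then $x_e(t)\in\partial S_t$ for all $t$.
\end{itemize}
We denote their set by $\E$.
\end{definition}

All these extremals pass through $y$ at time $t_1$, and their adjoints are supporting on the common past $[0,t_1]$ as well.

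\begin{lemma}
The set $\E$ is compact and metrizable.
\end{lemma}

\begin{proof}
By (R1) it suffices to show that $\E$ is closed. Let $e_k\to e$ with $e_k\in\E$. The states and adjoints converge locally uniformly by (R2). For $T<\theta$, the identity $\int_0^T(h-\lambda^\top f)\dd t=0$ passes to the limit, and so does $\delta=\bar d$ on $[0,t_1]$. This gives (E1). If $\theta<\infty$, we make the index $i$ constant along a subsequence, and (E2) follows from (A2). If $\theta=\infty$, then for each $t$ and large $k$ we have $x_{e_k}(t)\in\partial S_t$, by (E3) or Lemma~\ref{Lem:S}(ii). This gives (E3).
\end{proof}

\subsection{Variations of the Control}

We call $\xi\in\R^n$ an \emph{exit direction} at $y$ if $y+\ee_k\xi_k\notin\RA$ for some $\ee_k\downarrow0$ and $\xi_k\to\xi$. If $y\in\partial\RA$, then $0$ is an exit direction: take $y_k\to y$ outside $\RA$ and $\ee_k=\|y_k-y\|^{1/2}$.

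A \emph{variation} $a$ consists of points $v_1,\dots,v_r\in\UU$ and bounded measurable functions $a_0,\dots,a_r$ that vanish outside some bounded interval $[t_1,T]$, with $a_1,\dots,a_r\ge0$. The sign of $a_0$ is free. With $v_0\triangleq\bar u(t)$, we define
\[
\ell_a(e)\triangleq\int_{t_1}^{\theta}\sum_{j=0}^r a_j\,h(x_e,\lambda_e,v_j)\dd t .
\]
The functions $\ell_a$ are continuous on $\E$ and form a convex cone.

\begin{proposition}\label{Prop:Key}
For every exit direction $\xi$ at $y$ and every variation $a$, there is $e=(\delta,q,\theta)\in\E$ with $q^\top\xi+\ell_a(e)\ge0$.
\end{proposition}

\begin{proof}
Let $y+\ee_k\xi_k\notin\RA$ as in the definition, with $k$ so large that $\ee_k|a_0|\le1/2$. For $s\in[0,\ee_k]$ and $\delta,\delta_1,\dots,\delta_r\in\Dr$, consider
\begin{equation}\label{eq:Sigma}
\dot x=(1+sa_0)f(x,\bar u,\delta)+s\sum_{j=1}^r a_jf(x,v_j,\delta_j).
\end{equation}
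We show that this system can violate the constraints for $s=\ee_k$, and then compare it with the safe case $s=0$.

\emph{Step 1: a violation for $s=\ee_k$.} Fix $k$. Put $\alpha_0=1+\ee_ka_0$, $\alpha_j=\ee_ka_j$ for $j\ge1$, and $\rho=\sum_j\alpha_j$. The function $\rho$ is bounded, at least $1/2$, and equal to $1$ after $T$. By (R1) there are measurable maps $j^N:[t_1,T]\to\{0,\dots,r\}$ converging, as $N\to\infty$, to the relaxed input with weights $\alpha_j/\rho$. Let $u^N=v_{j^N}$ on $[t_1,T]$ and $u^N=\bar u$ afterwards.

The change of time $\tau=\int_{t_1}^t\rho$ is bi-Lipschitz, does not depend on $d$, and turns $\dot x=\rho f(x,u^N,d)$ into \eqref{eq:sys}. Since $y+\ee_k\xi_k\notin\RA$, there is $d^N\in\D$ for which the solution $x^N$, started from this point at time $t_1$, leaves $\G$. Hence $x^N$ leaves $\G$ during $[t_1,T]$, or $x^N(T)\notin S_T$.

Along a subsequence, $(j^N,d^N)$ converges on $[t_1,T]$ to a relaxed input on $\{0,\dots,r\}\times\DD$, whose first marginal has weights $\alpha_j/\rho$. Let $\delta_j(t)$ be its conditional law given $j$, chosen as $\bar d(t)$ where $\alpha_j(t)=0$ and for $t\notin[t_1,T]$. By (R2), $x^N$ converges uniformly on $[t_1,T]$ to the solution $x$ of \eqref{eq:Sigma} with $s=\ee_k$ and $\delta=\delta_0$. Therefore $x(t)$ is not interior to $\G$ for some $t\in[t_1,T]$, or $x(T)$ is not interior to $S_T$.

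The flow of \eqref{eq:Sigma} is a homeomorphism. After moving $\xi_k$ by less than $1/k$, we thus have $x(t)\notin\G$ or $x(T)\notin S_T$. In the second case we redefine $\delta_0$ after $T$ so that $x$ leaves $\G$. In both cases we obtain a finite time $\theta_k\ge t_1$ and an index $i_k$ with
\[
\gamma_k\triangleq g_{i_k}(x(\theta_k))>0 .
\]

\emph{Step 2: an auxiliary maximization.} Keep $k$ and $\delta_1,\dots,\delta_r$ fixed. For $(s,\delta)\in[0,\ee_k]\times\Dr$, let $x_{s,\delta}$ be the right-continuous curve that starts from $\bar x$, solves \eqref{eq:Sigma}, and jumps by $s\xi_k$ at time $t_1$. Define
\begin{align*}
P(\delta)&\triangleq\int_0^{t_1}\!\!\int_\DD\|\omega-\bar d(t)\|\,\delta(t)(\mathrm d\omega)\dd t,\\
\Psi_k(s,\delta)&\triangleq2\ee_k\arctan\frac{g_{i_k}(x_{s,\delta}(\theta_k))}{\gamma_k}-s-\sqrt{\ee_k}\,P(\delta).
\end{align*}
The function $P$ is continuous and affine, with values in $[0,t_1\operatorname{diam}\DD]$. By (R1) and (R2), $\Psi_k$ has a maximizer $(s_k,\delta^k)$, whose curve we call $x_k$. Step 1 gives $\Psi_k(\ee_k,\delta_0)=(\pi/2-1)\ee_k>0$. The maximum is thus positive, so
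\begin{equation}\label{eq:pos}
g_{i_k}(x_k(\theta_k))>0,\qquad P(\delta^k)\le\pi\sqrt{\ee_k}.
\end{equation}
The curves with $s=0$ stay in $\G$ by Lemma~\ref{Lem:S}(i). Hence $s_k>0$.

Let $\lambda_k$ be the continuous solution on $[0,\infty)$ of the adjoint equation of \eqref{eq:Sigma} along $x_k$, whose value at $\theta_k$ is the gradient of the first term of $\Psi_k$ with respect to the end point. This value is a positive multiple of $Dg_{i_k}(x_k(\theta_k))^\top$. Put
\[
\Delta_k\triangleq h(x_k,\lambda_k,\bar u)-\lambda_k^\top f(x_k,\bar u,\delta^k)\ge0 .
\]
Since $s_k>0$, the left derivative of $\Psi_k$ in $s$ is nonnegative. We compute it by (R3), and use $a_j\lambda_k^\top f(x_k,v_j,\delta_j)\le a_jh(x_k,\lambda_k,v_j)$ for $j\ge1$. This yields
\begin{equation}\label{eq:ds}
\lambda_k(t_1)^\top\xi_k+\int_{t_1}^{\theta_k}\sum_{j=0}^ra_jh(x_k,\lambda_k,v_j)\dd t-\int_{t_1}^{\theta_k}a_0\Delta_k\dd t\ \ge\ 1 .
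\end{equation}
Next we move $\delta^k$ along the segment towards a measurable maximizer of $\lambda_k^\top f(x_k,\bar u,\cdot)$. The derivative of $\Psi_k$ is nonpositive. The jump is a translation, so (R3) applies across it. Since $1+s_ka_0\ge1/2$, we get
\begin{equation}\label{eq:dd}
\int_0^{\theta_k}\Delta_k\dd t\le2\sqrt{\ee_k}\;t_1\operatorname{diam}\DD .
\end{equation}

\emph{Step 3: passage to the limit.} By (A1), the curves $x_k$ are uniformly bounded on $[0,T]$. By Gronwall's lemma, the left-hand side of \eqref{eq:ds} is then at most $C'\|\lambda_k(t_1)\|$, with $C'$ independent of $k$. Hence $\|\lambda_k(t_1)\|\ge1/C'$. We divide $\lambda_k$ and $\Delta_k$ by $\|\lambda_k(t_1)\|$. After this normalization, the left-hand side of \eqref{eq:ds} is still nonnegative and that of \eqref{eq:dd} still tends to zero.

Along a subsequence, $i_k=i$ and $(\delta^k,\lambda_k(t_1),\theta_k)$ converges to some $e=(\delta,q,\theta)$. As $s_k\to0$, (R2) and Gronwall's lemma give $x_k\to x_e$ and $\lambda_k\to\lambda_e$ locally uniformly. By \eqref{eq:pos} we have $P(\delta)=0$, and together with \eqref{eq:dd} this proves (E1).

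If $\theta<\infty$, then $g_i(x_e(\theta))\ge0$ by \eqref{eq:pos}, and equality holds by Lemma~\ref{Lem:S}(i). Both $\lambda_e(\theta)$ and $Dg_i(x_e(\theta))$ are nonzero, so their directions agree in the limit. This is (E2). If $\theta=\infty$, fix $t>T$. For large $k$ we have $\theta_k>t$, so $x_k(t)\notin S_t$ by \eqref{eq:pos} and Lemma~\ref{Lem:S}(i). Hence $x_e(t)\in\partial S_t$, and the same lemma extends this to $t\le T$. This is (E3).

Thus $e\in\E$, and the limit of \eqref{eq:ds} is $q^\top\xi+\ell_a(e)\ge0$.
\end{proof}

\subsection{The Averaged Minimum Principle}

\begin{theorem}\label{Th:Averaged}
Assume (A1)--(A2) and $y\in\partial\RA$. Let $W$ be a nonempty convex set of exit directions at $y$, for instance $W=\{0\}$. There is a Borel probability measure $\mu$ on $\E$ such that
\[
\bar h(t,v)\triangleq\int_{\{e\,\mid\,\theta>t\}}h(x_e(t),\lambda_e(t),v)\,\mu(\mathrm de)
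\]
satisfies
\begin{equation}\label{eq:avg}
\min_{v\in\UU}\bar h(t,v)=\bar h(t,\bar u(t))=0\quad\text{for a.e. }t\ge t_1 .
\end{equation}
Moreover $\bar q\triangleq\int q\dd\mu$ satisfies $\bar q^\top\xi\ge0$ for all $\xi\in W$.
\end{theorem}

\begin{proof}
By Proposition~\ref{Prop:Key}, $\E$ is nonempty. The functions $e\mapsto q^\top\xi+\ell_a(e)$, with $\xi\in W$ and $a$ a variation, form a convex subset of $\mathcal C^0(\E,\R)$. By the same proposition, this subset does not meet the open convex cone of strictly negative functions. The Hahn--Banach and Riesz theorems give a probability measure $\mu$ with
\[
\bar q^\top\xi+\int\ell_a\dd\mu\ge0\qquad\text{for all such $\xi$ and $a$.}
\]
The choice $a=0$ gives the last claim. Multiplying $a$ by large constants and using Fubini's theorem, we obtain $\int\sum_ja_j\bar h(t,v_j)\dd t\ge0$. Since $a_0$ is arbitrary, $\bar h(t,\bar u(t))=0$ a.e. Since $a_1\ge0$ is arbitrary, $\bar h(t,v)\ge0$ a.e. for each $v$ in a countable dense subset of $\UU$. Continuity in $v$ gives \eqref{eq:avg}.
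\end{proof}

\begin{corollary}\label{Cor:Initial}
If in addition $y\in\G_-$, then
\begin{equation}\label{eq:initial}
\min_{v\in\UU}\int h(y,q,v)\dd\mu=0 .
\end{equation}
If $t_1$ is a Lebesgue point of $\bar u$, the minimum is attained at $\bar u(t_1)$.
\end{corollary}

\begin{proof}
By (E2), $\theta>t_1$ on $\E$. By dominated convergence, $\bar h(t,v)\to\int h(y,q,v)\dd\mu$ as $t\downarrow t_1$, uniformly in $v$. Let $t\downarrow t_1$ through times at which \eqref{eq:avg} holds. At a Lebesgue point, these times can be chosen so that $\bar u(t)\to\bar u(t_1)$.
\end{proof}

\begin{remark}
Like other multiplier rules without qualification, Theorem~\ref{Th:Averaged} can degenerate. This happens if $\E$ contains two extremals with the same $\delta$ and $\theta$ and opposite adjoints. The hypotheses of Theorems~\ref{Th:Barrier} and \ref{Th:Points} exclude this case.
\end{remark}

\section{The Barrier Equation}\label{Sec:Barrier}

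\subsection{Disturbances That Determine the Adjoint}

\begin{definition}
A time $t_1>0$ is \emph{regular} for $x^{(\bar x,\bar u,\bar d)}$ if any two adjoints along this curve that are supporting on $[0,t_1]$ are positive multiples of each other.
\end{definition}

Regularity involves neither the constraints nor any optimality of the control. All times after a regular time are regular. The simplest sufficient condition is the smoothness of the disturbance vectogram:
\begin{itemize}
\item[(A3)] The set $\operatorname{co}f(x,u,\DD)\subset\R^n$ is smooth for all $(x,u)\in\R^n\times\UU$.
\end{itemize}
Two disturbance inputs can also be enough, whatever the value of $n$. One must then recover the direction of the adjoint from the direction of an output, as in the perspective observability problem of \cite{DGMW}.

\begin{proposition}\label{Prop:Regular}
\begin{itemize}
\item[(i)] Under (A3), all positive times are regular for all trajectories.
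\item[(ii)] Let $f=f_0(x,u)+E(x)d$, with $n,w\ge2$ and $\DD\subset\R^w$ smooth. Put $M(t)=\Phi(0,t)E(x(t))$, where $\Phi$ is the transition matrix of the system linearized along $x=x^{(\bar x,\bar u,\bar d)}$. Suppose that the matrices $M(t)JM(t)^\top$, with $t\in[0,t_1]$ and $J^\top=-J$, span the skew-symmetric $n\times n$ matrices. Then $t_1>0$ is regular.
\item[(iii)] Let $f=Ax+f_1(u)+Ed$, with $n,w\ge2$ and $\DD\subset\R^w$ smooth. For $(A,E)$ outside a proper algebraic set, all positive times are regular for all trajectories.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\lambda$ and $\lambda'$ be supporting on $[0,t_1]$.

(i) At almost every time, both are outer normals to $\operatorname{co}f(x,\bar u,\DD)$ at $f(x,\bar u,\bar d)$. They are thus positively proportional at one time, hence at all times by linearity of \eqref{eq:adj}.

(ii) We have $E(x(t))^\top\lambda(t)=M(t)^\top\lambda(0)$. For almost every $t\le t_1$, this vector and $M(t)^\top\lambda'(0)$ lie in the normal cone of $\DD$ at $\bar d(t)$, which is $\{0\}$ or a ray. Hence $\lambda(0)^\top MJM^\top\lambda'(0)=0$ for all skew-symmetric $J$, on all of $[0,t_1]$ by continuity. The spanning condition gives $\lambda'=c\lambda$ with $c\ne0$. If $c<0$, then $M^\top\lambda(0)\equiv0$. Every skew-symmetric matrix would then annihilate $\lambda(0)\ne0$, which is impossible for $n\ge2$.

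(iii) Here $M(t)=\exp(-tA)E$. The spanning condition is Kalman's rank condition for the map $X\mapsto AX+XA^\top$ with input space $\{EJE^\top\mid J^\top=-J\}$. It does not depend on $t_1$, and it fails on an algebraic set. To see that this set is proper, take $A=\operatorname{diag}(2,4,\dots,2^n)$, and let the first two columns of $E$ be $(1,\dots,1)^\top$ and $(1,2,\dots,n)^\top$. Let $J_{12}=-J_{21}=1$ be the only nonzero entries of $J$. The entries of $MJM^\top$ above the diagonal are $(k-j)\exp(-(2^j+2^k)t)$, $j<k$, and these functions are linearly independent.
\end{proof}

\subsection{Trajectories Running Along the Barrier}

\begin{theorem}\label{Th:Barrier}
Assume (A1)--(A2). Let $\bar u$ be admissible for $\bar x$, let $\bar d\in\D$, $x=x^{(\bar x,\bar u,\bar d)}$ and $0\le t_0<\bar t\le\infty$. Suppose that every $t\in(t_0,\bar t)$ is regular and satisfies $x(t)\in\RAM$.

Then there is an adjoint $\lambda$, unique up to a positive factor, that is supporting on $[0,\bar t)$. The pair $(x,\lambda)$ solves the barrier equation \eqref{eq:B1}--\eqref{eq:B2} on $(t_0,\bar t)$. Moreover, for every $t\in(t_0,\bar t)$,
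\begin{equation}\label{eq:normal}
\lambda(t)^\top\xi\ge0\quad\text{for all exit directions $\xi$ at }x(t).
\end{equation}
In particular, $\lambda(t)$ is orthogonal to the barrier wherever the barrier is a $\mathcal C^1$ hypersurface.
\end{theorem}

\begin{proof}
Let $t_1\in(t_0,\bar t)$ and apply Theorem~\ref{Th:Averaged} at $y=x(t_1)$. Since $\E$ is nonempty, (E1) provides an adjoint along $x$ that is supporting on $[0,t_1]$. By regularity it is unique up to a positive factor. The adjoint obtained for a larger value of $t_1$ is also supporting on the smaller interval, so the two are positively proportional. One adjoint $\lambda$ therefore serves for all $t_1$.

It follows that $q=\lambda(t_1)/\|\lambda(t_1)\|$ for \emph{every} $e\in\E$. Whatever the measure $\mu$ is, Corollary~\ref{Cor:Initial} now gives $H(x(t_1),\lambda(t_1))=0$. At Lebesgue points of $\bar u$ it also gives $h(x(t_1),\lambda(t_1),\bar u(t_1))=0$. Since $\lambda$ is supporting, this proves \eqref{eq:B1}.

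The choice $W=\{\xi\}$ in Theorem~\ref{Th:Averaged} gives \eqref{eq:normal}. Points of $\partial\RA$ are limits of points outside $\RA$. So if the barrier is a $\mathcal C^1$ hypersurface near $x(t)$, each tangent vector and its opposite are exit directions, and orthogonality follows.

Finally, let $\bar t<\infty$, $z=x(\bar t)\in\G_0$ and $i\in\II(z)$. By Lemma~\ref{Lem:S}(ii), the adjoint ending at $Dg_i(z)^\top$ is supporting on $[0,\bar t]$. It is thus a positive multiple of $\lambda$, which proves \eqref{eq:B2}.
\end{proof}

\begin{corollary}\label{Cor:All}
In cases (i) and (iii) of Proposition~\ref{Prop:Regular}, every barrier trajectory has an adjoint with which it solves the barrier equation. In particular, no barrier trajectory reaches a point of $\G_0$ where two active gradients have different directions.
\end{corollary}

\subsection{Single Points of the Barrier}

Contrary to \cite[Proposition 6]{RLS}, a barrier point need not start a barrier trajectory (see Section~\ref{Sec:Example}). We therefore look for conclusions that use only one point of the barrier. We assume:
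\begin{itemize}
\item[(A4)] The function $h(\cdot,\cdot,u)$ is differentiable on $\R^n\times(\R^n\setminus\{0\})$, and its gradient is locally Lipschitz, uniformly in $u\in\UU$.
\end{itemize}
Both (A3) and (A4) hold for \emph{full-rank ellipsoidal disturbances}, that is, if $f=f_0(x,u)+E(x,u)d$ is $\mathcal C^2$, $E$ has rank $n$ and $\DD$ is the unit ball. In that case $h=q^\top f_0+\|E^\top q\|$.

A \emph{complete solution issued from} $(y,q)$, $y\in\G_-$, consists of a curve $x^{(y,u,d)}$, with $u$ admissible for $y$ and $d\in\D$, and an adjoint with $\lambda(0)=q$, that solve the barrier equation on $(0,\bar t)$. Here $\bar t\le\infty$ is the first time at which the curve meets $\G_0$. The curve stays in $\RA$, but we do not require it to stay on the barrier. A unit vector $\nu$ is an \emph{outer normal} to $\RA$ at $y$ if $\nu^\top(x-y)\le o(\|x-y\|)$ for $x\in\RA$.

\begin{theorem}\label{Th:Points}
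Assume (A1)--(A4) and let $y\in\RA\cap\RAM$.
\begin{itemize}
\item[(i)] If $y=x^{(\bar x,\bar u,\bar d)}(t_1)$ with $t_1>0$ and $\bar u$ admissible for $\bar x$, then a complete solution with control $\bar u(t_1+\cdot)$ is issued from $(y,q)$ for some $q\ne0$.
\item[(ii)] If $\nu$ is an outer normal to $\RA$ at $y$, then $H(y,\nu)\le0$. Equality holds if and only if a complete solution is issued from $(y,\nu)$, and in that case there is one for every control admissible for $y$.
\end{itemize}
\end{theorem}

\begin{proof}
We first show that the measure of Theorem~\ref{Th:Averaged} is concentrated on one value $q_0$ of $q$. In case (i), this follows from (E1) and Proposition~\ref{Prop:Regular}(i).

In case (ii), take $t_1=0$, $\bar x=y$ and any admissible $\bar u$. The half-space $W=\{\xi\mid\nu^\top\xi>0\}$ consists of exit directions, so $\bar q=c\nu$ with $c\ge0$. Let $v^*$ attain the minimum in \eqref{eq:initial}, and let $f^*$ maximize the scalar product with $\nu$ over $f(y,v^*,\DD)$. Then
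\[
0=\int\big(h(y,q,v^*)-q^\top f^*\big)\dd\mu+c\,h(y,\nu,v^*).
\]
Suppose that $H(y,\nu)\ge0$. Both terms are then nonnegative, so both vanish. Hence $\mu$-almost every $q$ is an outer unit normal to $\operatorname{co}f(y,v^*,\DD)$ at $f^*$, and equals $q_0\triangleq\nu$ by (A3). Consequently $c=1$, $h(y,\nu,v^*)=0$ and $H(y,\nu)=0$. This proves $H(y,\nu)\le0$, and the concentration when equality holds. Conversely, a complete solution issued from $(y,\nu)$ gives $H(y,\nu)=0$ by continuity.

We now construct the complete solution in both cases. Let $e\in\E$. For almost every $t\in(t_1,\theta)$, the function
\[
(x',q')\mapsto h(x',q',\bar u(t))-q'^\top f(x',\bar u(t),\delta(t))
\]
is nonnegative and vanishes at $(x_e(t),\lambda_e(t))$. Its gradient vanishes there too, so $(x_e,\lambda_e)$ solves
\begin{equation}\label{eq:flow}
\dot x=\nabla_qh(x,\lambda,\bar u),\qquad\dot\lambda=-\nabla_xh(x,\lambda,\bar u).
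\end{equation}
By (A4), two extremals with $q=q_0$ have the same state and adjoint up to the smaller of their times $\theta$. Let $(x,\lambda)$ be given by one of them, and let $\bar t\in(t_1,\infty]$ be the first time after $t_1$ at which $x$ meets $\G_0$. By (E2), $\theta\ge\bar t$ for this extremal, and hence for all those with $q=q_0$. Thus $\bar h(t,v)=h(x(t),\lambda(t),v)$ on $(t_1,\bar t)$, and \eqref{eq:avg} gives $h(x,\lambda,\bar u)=H(x,\lambda)=0$ a.e. on this interval.

Let $d(t)$ be a measurable maximizer of $\lambda^\top f(x,\bar u,\cdot)$. The same gradient argument, combined with \eqref{eq:flow}, shows that $(x,\lambda)$ solves \eqref{eq:sys} and \eqref{eq:adj} on $(t_1,\bar t)$ with the ordinary disturbance $d$. After a shift of time, this gives \eqref{eq:B1}. Condition \eqref{eq:B2} follows from Lemma~\ref{Lem:S}(ii) and Proposition~\ref{Prop:Regular}(i).
\end{proof}

\begin{remark}
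Under (A1)--(A4), backward integration from the ultimate tangentiality points, as proposed in \cite{RLS}, thus finds every point of $\RA\cap\RAM$, with two possible exceptions. These are the points whose complete solution never meets $\G_0$, and the points that no trajectory with an admissible control occupies at a positive time.
\end{remark}

\subsection{The Necessity of Smoothness}

For comparison, we recall the hypotheses of \cite[Theorem 1]{RLS}. The data are $\mathcal C^2$ and satisfy the growth bound in (A1), the sets $f(x,\UU,\DD)$ are convex, and $\G_0$ is a piecewise $\mathcal C^1$ hypersurface. Some point of $\partial\RA$ and some control give $\sup_t\max_ig_i=0$ for every disturbance. Finally, the trajectory lies in the closure of the interior of $\RA$.

\begin{theorem}\label{Th:Sharp}
Let $n\ge2$ and let $\DD\subset\R^n$ be nonempty, compact and convex. The following are equivalent:
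\begin{itemize}
\item[(i)] $\DD$ is smooth.
\item[(ii)] For every compact $\UU$, every system $\dot x=f_0(x,u)+d$ and all constraints satisfying (A1)--(A2), every barrier trajectory has an adjoint with which it solves the barrier equation.
\end{itemize}
If $\DD$ is not smooth, (ii) fails for a bilinear system with two affine constraints that satisfies the hypotheses of \cite[Theorem 1]{RLS}, and for a trajectory generated by the only control admissible for its initial state.
\end{theorem}

\begin{proof}
Corollary~\ref{Cor:All} shows that (i) implies (ii). Suppose that $\DD$ is not smooth. Then some $d_0\in\DD$ has two linearly independent outer normals $\nu_1,\nu_2$. Indeed, some point has two distinct outer unit normals. If these are opposite, they are normal at every point of $\DD$, and we let $d_0$ maximize an independent linear form.

Put $q_1=\nu_1$ and $q_2=\nu_1+\nu_2$, and choose $b_1,b_2$ with $q_j^\top b_j=1$ and $q_1^\top b_2=q_2^\top b_1=0$. Write $\zeta_j=q_j^\top x$ and $\omega_j=q_j^\top(d-d_0)$, so that $\omega_2\le\omega_1\le0$ on $\DD$. Take
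\[
f_0(x,u)=u\,b_1+\big(\zeta_2-(1-u)\zeta_1\big)b_2-d_0,\qquad\UU=[-1,1],\qquad g_1=\zeta_1,\quad g_2=\zeta_2-1 .
\]
Then
\[
\dot\zeta_1=u+\omega_1,\qquad\dot\zeta_2=\zeta_2-(1-u)\zeta_1+\omega_2 .
\]

We claim that $\RA=\{\zeta_1\le0,\ \zeta_2\le0\}$. With $d\equiv d_0$, we have $\dot\zeta_2\ge\zeta_2$ in $\G$, so no state with $\zeta_2>0$ is admissible. Conversely, start with $\zeta_1,\zeta_2\le0$, and apply $u=1$ until $\tau=-\zeta_1(0)$ and $u=0$ afterwards. On $[0,\tau]$ both coordinates stay nonpositive and $\dot\zeta_2\le\omega_2\le\omega_1$. Hence $\zeta_2(\tau)\le\int_0^\tau\omega_1\dd t=\zeta_1(\tau)$. After $\tau$ we have $\dot\zeta_1\le0$ and $\frac{\mathrm d}{\mathrm dt}(\zeta_2-\zeta_1)\le\zeta_2-\zeta_1$, so $\zeta_2\le\zeta_1\le0$ forever. This proves the claim.

From $\bar x=-b_1$, this control and $\bar d\equiv d_0$ generate $x(t)=\min(t-1,0)\,b_1$. This is a barrier trajectory on $(0,1)$. It reaches $z=0\in\G_0$, where $\II(z)=\{1\}$, and
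\[
\min_{u\in\UU}\max_{d\in\DD}Dg_1(z)f(z,u,d)=-1 .
\]
So \eqref{eq:B2} fails.

Any control admissible for $\bar x$ keeps the state in $\RA$. With $d\equiv d_0$, it must therefore give $\zeta_2\equiv0$ and $(1-u)\zeta_1=0$ a.e. This forces $\zeta_1=\min(t-1,0)$ and determines $u=\dot\zeta_1$. The hypotheses of \cite{RLS} hold because $f$ is polynomial and affine in $(u,d)$, the sets $\G$ and $\RA$ are wedges with nonempty interior, and $u\equiv0$ is admissible for $0\in\partial\RA\cap\G_0$.
\end{proof}

The theorem includes $\DD=\{0\}$. Ultimate tangentiality can thus fail without disturbance, and it is the presence of a smooth disturbance that enforces it.

\subsection{A Partial Converse}

The classical verification argument of Isaacs \cite{Isaacs} shows that, for an admissible control, the conditions of Theorem~\ref{Th:Barrier} are also sufficient in two situations.

\begin{proposition}
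Let $\bar u$ be admissible for $\bar x$. Let $x=x^{(\bar x,\bar u,\bar d)}$ and $\lambda$ solve the barrier equation on a bounded interval $(t_0,\bar t)$, on which $x(t)\in\G_-$. Suppose that $z=x(\bar t)\in\G_0$, and let $i\in\II(z)$.
\begin{itemize}
\item[(i)] If $f=Ax+f_1(u)+f_2(d)$ and $g_i$ is convex, then $x(t)\in\RAM$ for all $t\in(t_0,\bar t)$.
\item[(ii)] If (A4) holds, $g_i$ is $\mathcal C^2$ and $H$ is $\mathcal C^2$ near $(z,Dg_i(z)^\top)$, then $x(t)\in\RAM$ for all $t<\bar t$ close to $\bar t$.
\end{itemize}
\end{proposition}

\begin{proof}
Normalize $\lambda(\bar t)=Dg_i(z)^\top$. Since $x(t)\in\RA$, it suffices to find points outside $\RA$ arbitrarily close to $x(t)$. Let $x'$ start at time $t$ from a point $y'$, with an arbitrary control $u$.

(i) Take $\lambda(t)^\top(y'-x(t))>0$ and use the disturbance $\bar d$. By \eqref{eq:B1}, the derivative of $\lambda^\top(x'-x)$ is $\lambda^\top(f_1(u)-f_1(\bar u))\ge0$. Hence $g_i(x'(\bar t))\ge Dg_i(z)(x'(\bar t)-z)>0$, and $y'\notin\RA$.

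(ii) The method of characteristics \cite{CS} gives a $\mathcal C^2$ solution $\phi$ of $\partial_t\phi+H(x,\nabla\phi)=0$, $\phi(\bar t,\cdot)=g_i$, near $(\bar t,z)$. Along the Hamiltonian trajectory of $H$ ending at $(z,Dg_i(z)^\top)$, the covector equals $\nabla\phi$, and $\phi$ is constant because $H$ is positively homogeneous of degree one. This trajectory is $(x,\lambda)$. Indeed, $H$ and $(x',q')\mapsto q'^\top f(x',\bar u,\bar d)$ both touch $h(\cdot,\cdot,\bar u)$ from below at $(x,\lambda)$, so the three gradients agree.

For $t$ close to $\bar t$ we thus have $\phi(t,x(t))=0$ and $\nabla\phi(t,x(t))\ne0$. Moreover, all trajectories starting near $x(t)$ stay in a compact part of the domain of $\phi$ until $\bar t$. Take $y'$ near $x(t)$ with $\phi(t,y')>0$. Partition $[t,\bar t]$, and on each piece $[\tau_j,\tau_{j+1})$ let $d(\tau)$ be a measurable maximizer of $\nabla\phi(\tau_j,x'(\tau_j))^\top f(x'(\tau_j),u(\tau),\cdot)$. Since $h\ge H$, uniform continuity gives $\frac{\mathrm d}{\mathrm d\tau}\phi(\tau,x')\ge-o(1)$ as the mesh tends to zero. For a fine partition $g_i(x'(\bar t))>0$, so $y'\notin\RA$.
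\end{proof}

\section{Back to the Example of the Strait}\label{Sec:Example}

System \eqref{eq:boat}--\eqref{eq:banks} satisfies (A1)--(A4), with
\[
h(x,q,u)=2q_1+uq_2+\|q\|,\qquad H(x,q)=2q_1-|q_2|+\|q\| .
\]

\subsection{Computation of the Robust Admissible Set}

We show that
\begin{equation}\label{eq:Rboat}
\RA=\big([-\sqrt2,0]\times[-1,1]\big)\cup\big(\G\cap\{x_1\ge0\}\big).
\end{equation}
For a given control, the states reachable from $\bar x$ at time $t$ fill the disc of radius $t$ centered at $(\bar x_1+2t,\ \bar x_2+\int_0^tu)$. The squared distance from $(c,0)$ to the banks is $1+c^2/2$. The discs of radius $t$ centered at $(\bar x_1+2t,0)$ therefore all lie in $\G$ if and only if
\[
t^2+2\bar x_1t+1+\bar x_1^2/2\ge0\quad\forall t\ge0,
\]
that is, if and only if $\bar x_1\ge-\sqrt2$.

The vertical sections of $\G$ are symmetric intervals, so a disc contained in $\G$ remains so when it is centered vertically. Hence $\bar x_1\ge-\sqrt2$ on $\RA$. If $\bar x_1\le0$ and $|\bar x_2|>1$, the disturbance $(0,\operatorname{sign}\bar x_2)$ keeps $|x_2|>1$ until $x_1=0$, so $\bar x\notin\RA$.

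Conversely, let $\bar x$ belong to the right-hand side of \eqref{eq:Rboat}. Apply $u=-\operatorname{sign}\bar x_2$ until time $|\bar x_2|$, and then $u=0$. During the first phase, all reachable states satisfy $|x_2|\le|\bar x_2|$ and $x_1\ge\bar x_1$, so they lie in $\G$. During the second phase the discs are centered. This proves \eqref{eq:Rboat}.

\subsection{The Two Parts of the Barrier}

On the horizontal sides $[-\sqrt2,0)\times\{\pm1\}$, the outer normal $\nu=(0,\pm1)^\top$ gives $H=0$. These sides are barrier trajectories, with $u=\mp1$ and $d=\lambda=\nu$. They meet the banks tangentially at $(0,\pm1)$, in accordance with Theorems~\ref{Th:Barrier} and \ref{Th:Points}.

On the vertical side $\{-\sqrt2\}\times(-1,1)$, the outer normal $\nu=(-1,0)^\top$ gives $H=-1$. Since $\dot x_1\ge1$, this side is left at once and never visited again, and no barrier trajectory starts on it. Theorem~\ref{Th:Averaged} still applies. At $y=(-\sqrt2,0)^\top$, with $t_1=0$ and $\bar u\equiv0$, consider
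\[
d^\pm\equiv\lambda^\pm\equiv\Big(-\frac12,\pm\frac{\sqrt3}2\Big)^{\!\top},\qquad\theta=\sqrt2 .
\]
These are two worst-case extremals, which touch opposite banks at $(\sqrt{1/2},\pm\sqrt{3/2})$. Their Hamiltonians are $h(x,\lambda^\pm,v)=\pm\frac{\sqrt3}2v$. Neither is minimized by $\bar u$, but their average vanishes for all $v$, and $\bar q=\nu/2$.

\subsection{The Role of Isaacs' Condition}

Add a second control $\vartheta\in[-\pi,\pi]$, and replace $d$ in \eqref{eq:boat} by its rotation through the angle $\vartheta$. The reachable discs, $\RA$, $h$ and $H$ do not change, and (A1)--(A4) and the hypotheses of \cite[Theorem 1]{RLS} hold. Along the upper side, however,
\[
\max_{d}\min_{u,\vartheta}\lambda^\top f=\max_d\,(-1-\|d\|)=-1,\qquad\text{while}\qquad\min_{u,\vartheta}\max_d\lambda^\top f=0 .
\]
The max-min identity therefore cannot be added to \eqref{eq:B1} without a further assumption.

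\section{Conclusions}

For additive disturbances in a compact convex set of $\R^n$, $n\ge2$, the barrier equation holds for all systems exactly when that set is smooth. The reason is that the worst cases issued from a visited barrier point share their past, and a smooth disturbance set allows only one adjoint direction along this past. Under (A3)--(A4) they also share their future, so that one barrier point yields a complete solution. In the other cases the averaged principle remains valid.

Two questions are left open. One is whether the spanning condition of Proposition~\ref{Prop:Regular}(ii) holds along all barrier trajectories of generic nonlinear systems with few disturbance inputs. The other is how to compute the parts of the barrier that are generated by several worst cases.

\appendix

\section{Relaxed Inputs}

Let $\mathbb V$ be a compact metric space. A \emph{relaxed input} is a measurable map $\sigma$ from $[0,\infty)$ to the probability measures on $\mathbb V$, defined up to null sets. Ordinary inputs are identified with Dirac measures. A function evaluated at $\sigma(t)$ means its integral against $\sigma(t)$. Convergence $\sigma_k\to\sigma$ means that
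\[
\int_0^T\psi(t,\sigma_k(t))\dd t\to\int_0^T\psi(t,\sigma(t))\dd t
\]
for all $T$ and all bounded $\psi(t,v)$ that are measurable in $t$ and continuous in $v$.

Let $F_s=F_0+sF_1$, $s\in\R$. Suppose that the fields $F_j(t,x,v)$ and their $x$-derivatives are measurable in $t$, continuous in $(x,v)$ and bounded for bounded $(t,x)$, and that the fields satisfy the growth bound of (A1). We use the following classical facts; see \cite[Chapters II, IV and VI]{Warga}.

\begin{itemize}
\item[(R1)] The relaxed inputs form a convex, compact and metrizable set, in which the ordinary inputs are dense.
\item[(R2)] The flow maps of $\dot x=F_s(t,x,\sigma)$ are homeomorphisms of $\R^n$. The solutions of this equation and of its adjoint equation depend continuously, uniformly on bounded intervals, on $s$, on $\sigma$ and on their values at a fixed time.
\item[(R3)] Fix $\sigma$, let $x_s$ be the solution with $x_s(t_0)=x_0+s\xi$, and let $\varphi$ be $\mathcal C^1$. Then
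\[
\frac{\mathrm d}{\mathrm ds}\varphi(x_s(\theta))=\lambda(t_0)^\top\xi+\int_{t_0}^\theta\lambda^\top F_1(t,x_s,\sigma)\dd t,
\]
where $\lambda$ solves the adjoint equation along $x_s$ with $\lambda(\theta)=D\varphi(x_s(\theta))^\top$. This applies in particular to segments between two relaxed inputs, because the vector field is affine in $\sigma$.
\end{itemize}

\end{document}
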